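# The Bottleneck Number Determines Short-Range Oversquashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Neural Networks (MPNNs) can need very wide features even when no information has to travel more than two hops. Mishayev, Sverdlov, Amir and Dym showed this for one family of graphs. They observed that the standard measures of oversquashing miss the effect, and they called for a measure that captures it.

We give such a measure and prove that it is correct on every graph. The *bottleneck number* of a transfer task is the largest number of source–target pairs that lose all their short paths, per deleted Weisfeiler–Leman color class. It can be approximated in polynomial time. For short-range tasks on $N$ nodes, it determines the necessary feature width up to a factor $N^\varepsilon$, given a constant-factor allowance in depth.

Our main theorem is that this width is attained by a single MPNN with random weights that do not depend on the graph. It uses a number of layers independent of $N$ and needs no names on the intermediate nodes. Bottlenecks are therefore the only polynomial obstacle to short-range transfer by message passing.

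## 1 Introduction

An MPNN stores everything a node has learned in one feature vector. When too much information must pass through too few vectors, the network fails. Alon and Yahav [1] named this *oversquashing*. Later work tried to predict it from the curvature, spectral gap or effective resistance of the graph [2, 3, 4].

Mishayev et al. [5] showed that these predictions can fail badly. In their *Two-Radius problem*, $n$ sources send labels to $n$ targets through $k$ central nodes. The radius is two, and for large $k$ the graph is very well connected. Yet the central nodes always hold identical features, so a shallow MPNN needs width at least linear in $n$. Their paper ends by asking for measures that account for such bottlenecks.

A satisfactory measure must work in both directions. When it is large, every MPNN should fail. When it is small, a narrow and shallow MPNN should succeed. The second direction is the hard one, because the existence of good routes does not mean that an MPNN can find them. Its weights are shared across graphs, the identifiers are shuffled from one instance to the next, and the central nodes have no names. No node can store more than a small part of the instance, and there are only constantly many layers. Each of these restrictions might have been a further cause of oversquashing.

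We prove that together they cost at most a factor $N^\varepsilon$ in width. We define a number $\beta_K$ for every transfer task and depth $K$, and show the following.

- Every MPNN of depth $K$ needs width about $\beta_{O(K)}$, even if it is designed for that one task (Theorem 1).
- One MPNN of depth $O_\varepsilon(K^2)$ and width about $\beta N^\varepsilon$ solves every task with $\beta_K\le\beta$, with high probability over its weights (Theorem 2).

Theorem 1 adapts known arguments from network coding. Theorem 2 is the main contribution.

### 1.1 Related Work

**Measures of oversquashing.** Curvature [2], effective resistance [3] and walk counts [4] give bounds on Jacobians. They do not determine the width that a task requires.

**Information-theoretic bounds.** Counting arguments for particular graphs appear in [1, 5]. Loukas [6] imports depth–width lower bounds from distributed computing. Marcoccia [7] gives matching capacity bounds for the Two-Radius problem with an addressable global memory, and counts identical virtual nodes once. Our bounds cover all graphs.

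**Network coding.** The closest precedent for Theorem 1 is the work of Haeupler, Wajc and Zuzic [8]. They characterize the completion time of multiple unicasts, up to polylogarithmic factors, in a known network with edge capacities. We follow their plan of passing from separated pairs to sources that are far from all targets. We replace edges by color classes, which are what limits anonymous computation [9, 10].

**Routing in unknown networks.** Ghaffari, Kuhn and Su [11] route on expanders through a hierarchy of overlay graphs. Haeupler, Räcke and Ghaffari [12] handle general networks using hop-constrained expander decompositions. These algorithms have named nodes and a separate short message for each edge, and their number of rounds grows with $N$. We know of no earlier algorithm that comes within $N^\varepsilon$ of the optimal node memory on every graph in a number of rounds independent of $N$, even with named nodes.

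**Tools.** We borrow the overlay recursion from [11]. Our spreading step is a cut-matching game [13]. Haeupler, Hübotter and Ghaffari [14] gave such a game with constantly many iterations, in which the cut player computes an expander decomposition. Ours must choose its cuts locally, and uses random landmarks instead. We also use path counting as in length-constrained flow algorithms [15], random-priority clustering [16], and dependent random choice [17].

### 1.2 Notation and Preliminaries

A *transfer task* is an undirected graph $G$ with at most $N$ nodes, including distinct *terminals* $s_1,\dots,s_n,t_1,\dots,t_n$.

- Source $s_i$ has input $(\text{source},i,\ell_i)$, with a label $\ell_i\in\{1,\dots,L\}$, $L\ge2$.
- Target $t_i$ has input $(\text{target},i)$ and must output $\ell_i$.
- Every other node is *central*. Its input is a *tag* from a finite set, independent of the labels. Tags are blank by default, and may hold positional encodings.

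An MPNN of *depth* $K$ starts from the inputs $h_v^0$ and computes
$$h_v^{k+1}=F_k\big(h_v^k,\ \{\!\{h_u^k:u\in\mathcal N_v\}\!\}\big),\qquad 0\le k<K.$$
Outputs are read from $h^K$. As in Theorem 2 of [5], the maps $F_k$ are arbitrary and only the node features are limited. The *width* is the number of bits in each of $h_v^1,\dots,h_v^K$, that is, dimension times precision. An MPNN *solves* a task if all targets are correct for all labelings. A *random MPNN* is a distribution over the maps $F_k$. All nodes use the same maps, so this randomness does not break symmetry. Logarithms are to base 2.

Let $\chi_0(v)$ be the input of $v$ with its label removed, and let
$$\chi_{k+1}(v)=\big(\chi_k(v),\{\!\{\chi_k(u):u\in\mathcal N_v\}\!\}\big).$$
The level sets of $\chi_K$ are the *$K$-classes*. Each terminal is a class by itself. By induction, nodes in one $K$-class have equal features $h^0,\dots,h^K$, for every MPNN and every labeling.

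## 2 Oversquashing: From One Graph to All Graphs

A set $U$ of classes *$K$-separates* pair $i$ if every path from $s_i$ to $t_i$ with at most $K$ edges meets a class in $U$. Let $\operatorname{sep}_K(U)$ be the number of such pairs.

**Definition.** The *bottleneck number* of a task at depth $K$ is
$$\beta_K=\max_U\frac{\operatorname{sep}_K(U)}{|U|},$$
where $U$ ranges over sets of $K$-classes, $0/0=0$, and $a/0=\infty$ for $a>0$.

Thus $\beta_K=\infty$ exactly when some pair is more than $K$ hops apart. Otherwise $1\le\beta_K\le n$. Since classes only get finer with $K$, the number $\beta_K$ is nonincreasing.

More generally, in any graph partitioned into classes, call a set $I$ of pairs *$(r,\beta)$-robust* if every set $U$ of classes $r$-separates at most $\beta|U|$ of them. Subsets of robust sets are robust.

**Lemma 1.** *If $I\ne\emptyset$ is $(r,\beta)$-robust, its pairs have paths of length at most $r$ such that each class meets at most $\lceil2(r+1)\beta\rceil(1+\log|I|)$ of the paths.*

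*Proof.* Call a class full once it meets $\lceil2(r+1)\beta\rceil$ chosen paths. Go through the pairs, giving each a path of length at most $r$ that avoids the full classes, if there is one. At most $|I|/(2\beta)$ classes become full. They separate every pair left over, so at most $|I|/2$ pairs are left. Reset the counts and repeat on those pairs. ∎

**Theorem 1.** *Fix a transfer task and integers $K,q\ge1$.*

*(a) Suppose an MPNN of depth $K$ and width $w$ gets all targets right with probability at least $2/3$ over independent uniform labels. Then*
$$w\ \ge\ \frac{(\beta_{5qK}-1)\log L}{12\,K\,n^{1/q}}.$$

*(b) If $\beta_K<\infty$, some MPNN of depth $2K$ and width $O(K\beta_K\log(2n)\log L+\log N)$ solves the task.*

*Proof.* (a) Put $\beta=\beta_{5qK}$. It is finite, since a target out of reach of its source is right with probability at most $1/2$. Let $U$ attain the maximum, and let $G'$ be $G$ with the classes of $U$ deleted. At most $|U|$ pairs lose an endpoint. So there is a set $I$ of at least $(\beta-1)|U|$ pairs whose endpoints lie in $G'$ at distance more than $5qK$. Assume $\beta>1$, as otherwise there is nothing to prove. All distances below are in $G'$.

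We cluster the sources of $I$ by ball growing. Pick a remaining source, and let $b_j$ count the remaining sources within distance $2Kj$ of it. Since $b_0=1$ and $b_q\le n$, some $j<q$ has $b_{j+1}\le n^{1/q}b_j$. Make the $b_j$ inner sources a cluster, remove all $b_{j+1}$ sources, and repeat.

The clusters contain at least $|I|n^{-1/q}$ sources. They have diameter at most $4K(q-1)$ and are more than $2K$ apart. Hence each target is within distance $K$ of at most one cluster, and that cluster does not contain its own source.

Mark each cluster independently with probability $1/2$. Let $I'$ consist of the pairs whose source is in a marked cluster and whose target is not within distance $K$ of any marked cluster. For some marking,
$$|I'|\ge\tfrac14|I|n^{-1/q},\qquad \operatorname{dist}(s_i,t_j)>K\quad\text{for all }i,j\in I'.$$

Fix the labels outside $I'$ so that the success probability remains at least $2/3$. Record the features $h^1,\dots,h^K$ of one node from each class of $U$. This record has $K|U|w$ bits. By induction on $k$, it determines $h_v^k$ for every node $v$ of $G'$ at distance more than $k$ from the sources of $I'$. In particular, it determines the outputs of the targets of $I'$. Therefore
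$$2^{K|U|w}\ge\tfrac23L^{|I'|}\ge L^{|I'|/3},$$
which gives the bound.

(b) In the first $K$ layers each node computes the index of its class, and sources keep their labels. Take the paths of Lemma 1. Every node whose class meets path $i$ reserves a slot for $\ell_i$. In each of the next $K$ layers, nodes fill their slots from any neighbor that holds the label. ∎

### 2.1 One Network for All Graphs

The network in Theorem 1(b) has the graph and its routes written into its weights. It fails as soon as the identifiers are shuffled. Our main result removes this dependence.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. For all $N,K,L$ and $\beta\ge1$, there is a random MPNN with*
$$\text{depth}\le CK^2,\qquad \text{width}\le CK^C\,N^\varepsilon\,\beta\log L,$$
*that solves each transfer task with at most $N$ nodes and $\beta_K\le\beta$ with probability at least $1-1/N$.*

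In particular, for any distribution on such tasks, some fixed choice of weights solves a $1-1/N$ fraction of them.

*Proof idea.* The network first learns to open *channels* between terminals. A token follows a random walk in its sender's computation tree. Many nodes may hold copies of it, but at each step they all lie in one class, so congestion can be charged to classes.

A channel can be aimed at one of a few sets of terminals, but not at an individual terminal. We therefore split the pairs by the first digit of their identifiers, and build from channels a sparse graph in which almost all pairs of each group remain robust. We then repeat inside that graph with the next digit. After constantly many digits each group is a single pair.

The main difficulty is to build the sparse graph in constantly many layers. We maintain a random walk along the channels. Either running it forward and then backward spreads it by a polynomial factor, or a few random landmarks describe where it is trapped. In the second case, new channels sorted by landmark either spread the walk or expose a small cut. The formal proof is in Appendix A. ∎

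**Corollary 3.** *For each $N$, let $\mathcal T_N$ be any set of transfer tasks with at most $N$ nodes and a common alphabet size $L\le N$. For $\alpha\ge0$, the following are equivalent.*

1. *For every $\varepsilon>0$ there is a constant $K$ such that all tasks in $\mathcal T_N$ have $\beta_K=O(N^{\alpha+\varepsilon})$.*
2. *For every $\varepsilon>0$ there is a constant $K$ such that each task in $\mathcal T_N$ is solved by its own MPNN of depth $K$ and width $O(N^{\alpha+\varepsilon})$.*
3. *For every $\varepsilon>0$ there is a constant $K$ such that one random MPNN of depth $K$ and width $O(N^{\alpha+\varepsilon})$ solves each task in $\mathcal T_N$ with probability at least $1-1/N$.*

*Proof.* Theorem 2 gives $1\Rightarrow3$, and $3\Rightarrow2$ is immediate. Theorem 1(a), with $q$ a large constant, gives $2\Rightarrow1$. ∎

## 3 The Bottleneck Number Explains the Two-Radius Problem

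**Ring Transfer.** There is one pair, so $\beta_K=1$ once $K$ reaches the radius. This agrees with the finding in [5] that the task has long range but no bottleneck.

**Two-Radius.** In $\mathcal G_{n,k}$, each of $k$ central nodes is adjacent to all terminals. The central nodes form one class, so $\beta_K=n$ for all $k$ and all $K\ge2$. If they have distinct tags, then $\beta_K=\max(1,n/k)$. Indeed, a set of classes that misses a central node separates only the pairs that have an endpoint in it.

**Connectivity measures.** Take $\mathcal G_{n,n}$ with $n\ge2$ and blank central nodes $c_1,\dots,c_n$, and delete the $n$ edges $s_ic_i$. The central nodes now lie in different 1-classes. Separating a pair without deleting an endpoint takes at least $n-1$ of them, so $\beta_2\le2$.

Deleting $n$ of the $2n^2$ edges thus lowers the width needed at constant depth from linear to polylogarithmic. No measure that can only improve when edges are added, such as edge expansion or effective resistance, can predict the width.

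**Computing the measure.** Run the procedure of Lemma 1 with $r=K$ and $\beta=1,2,4,\dots$. If some pass fails to route half of the remaining pairs, then $\beta_K>\beta$. If all passes succeed, the paths show that $\beta_K=O(K\beta\log 2n)$. Color refinement and breadth-first search therefore approximate $\beta_K$ within a factor $O(K\log2n)$.

**The allowance in depth.** Theorem 1(a) is false with $\beta_K$ in place of $\beta_{5qK}$. Following an example in [8], add to $\mathcal G_{n,1}$ all edges $s_it_j$ with $i\ne j$. Then $\beta_2=n$, but two layers of width $O(\log L)$ suffice. The central node stores the sum of all labels modulo $L$, and each target subtracts the labels it sees directly.

**Fixed aggregation.** Our upper bounds let a node choose which parts of its neighbors' features to read. This freedom is necessary. Suppose each node sees only a $w$-bit aggregate that does not depend on its own feature, as in GIN. All central nodes of $\mathcal G_{n,k}$ then receive the same aggregates, and these determine the outputs. So $Kw\ge n\log L$, even with distinct tags. This is consistent with the GCN experiment in [5], where the central nodes had distinct identifiers and adding more of them did not help.

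## 4 Virtual Nodes and Transformers

The effect of virtual nodes on the bottleneck number has an exact formula.

**Proposition 4.** *Add $v\ge1$ virtual nodes with new and distinct tags, each adjacent to all original nodes. For $K\ge2$, the new bottleneck number is*
$$\max\Big(1,\ \max_U\frac{\operatorname{sep}_K(U)}{|U|+v}\Big),$$
*where $U$ and $\operatorname{sep}_K$ refer to the original task, and $U$ may be empty.*

*Proof.* All original nodes gain the same neighbors, so their classes do not change. A set consisting of $U$ and all the virtual nodes separates exactly $\operatorname{sep}_K(U)$ pairs. A set that misses a virtual node separates only the pairs that have an endpoint in it. Its ratio is at most 1, and a single terminal attains 1. ∎

Virtual nodes with equal tags form one class and count once. One virtual node at most halves a finite bottleneck number, on any graph. Taking $U=\emptyset$ shows that virtual nodes turn range into congestion: if $f$ pairs are more than $K$ hops apart, the new bottleneck number is at least $f/v$.

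A transformer passes messages on the complete graph, where $\beta_1=1$. By Theorem 2, any rewiring with $\beta_K=O(1)$ for constant $K$ already allows constant depth and width $O(N^\varepsilon\log L)$.

## 5 Conclusion

For one-to-one transfer tasks at constant depth, the bottleneck number determines the exponent of the width on every graph. The Two-Radius problem is the extreme case, in which one class separates all pairs. Knowing the graph in advance and mixing labels by coding do not change this exponent.

These are results about what MPNNs can represent. The constant in Theorem 2 is very large, its layer maps are unrestricted, and we make no claim about training. It remains open whether depth $O_\varepsilon(K)$ suffices, and what the right measure is for fixed aggregation or for targets that share a source.

## A Proofs

This appendix proves Theorem 2.

### A.1 Parameters and conventions

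Let $p\ge2$ be an integer, chosen at the end in terms of $\varepsilon$. Put
$$J=p^2,\qquad D=\lceil N^{1/p}\rceil,\qquad \Delta=\lceil N^{1/J}\rceil,\qquad \lambda=\lceil N^\eta\rceil,\qquad r^*=2^{J+2}+1,$$
$$\delta=\lambda^{-4},\qquad \mu_0=1,\qquad \mu_{j+1}=(\delta\mu_j)^3,\qquad \Gamma=\lambda^{10}/\mu_J.$$
The number $\Gamma$ is a power of $\lambda$ whose exponent depends only on $J$. Fix $\eta>0$ so small that $\Gamma^J\le\Delta$ for large $N$. The notation $O_\varepsilon$ hides constants depending on $p$ and $\eta$. Exponents written $O(1)$ are absolute.

We may assume that $N$ is large and $K\le N^{\eta/2}$. Otherwise $N\le CK^C$, and every node can collect all labels within reach in $K$ layers and $O(N\log L)$ bits. Consequently every quantity of size $O_\varepsilon(K\log N)$ is less than $\lambda$. We may also take the bound $\beta$ of the theorem to be an integer at most $N$.

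Every random choice below is an entry of a fresh random table in the weights, indexed by the names of the objects involved. A *hash* is a fresh random function into $\lambda$-bit strings. "With high probability" (w.h.p.) means with probability $1-N^{-\omega(1)}$. We use polynomially many such events, including the absence of hash collisions. If one fails, nodes discard whatever exceeds their memory and we count the execution as failed.

### A.2 Opening channels

Let $H$ be a graph on at most $N$ nodes. Each node knows its *color*, and each terminal has a color of its own. The classes are the color classes.

A *commodity* $c$ consists of a name, a node set $V_c$, a set of terminals in $V_c$ called *sinks*, and $\rho_c$ *requests* located at terminals in $V_c$. Each node belongs to at most $\tau$ commodities, knows its role in them, and has at most $\tau$ requests. Let $\rho=\sum_c\rho_c$.

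A *channel of length $r$* joins the terminal of a request to a sink of its commodity. It is *carried* by a set of nodes in $V_c$ that contains a walk of length at most $r$ between the two ends. The carriers can relay a message in either direction in $r$ layers.

**Lemma 2.** *Let $r<\lambda$ and $\tau,\theta,a\le N^{O(1)}$ be positive integers. In $O_\varepsilon(r^2)$ layers and width $(\tau+\theta)\lambda^{O(1)}$, an MPNN can give some requests one channel of length $r$ each, mark a set $Z$ of nodes as blocked, and mark some sinks of each commodity as saturated, so that w.h.p.:*

1. *Each node carries at most $\lambda^3\theta$ channels, and each sink receives at most $a$ channels per commodity.*
2. *$Z$ is contained in at most $\lambda^5\rho/\theta$ classes.*
3. *Commodity $c$ has at most $\lambda^2\rho_c/a$ saturated sinks.*
4. *If a request of $c$ at $x$ gets no channel, then every sink of $c$ within distance $r$ of $x$ in $H[V_c\setminus Z]$ is saturated.*

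*Proof.* Start with $Z=\emptyset$ and run $\lceil r/\eta\rceil+1\le\lambda^2$ phases. A walk is *available* for $c$ if it has exactly $r$ steps, lies in $V_c\setminus Z$, and ends at an unsaturated sink of $c$. A step may stay in place.

*Counting.* At the start of a phase, for each $c$ and $v\in V_c\setminus Z$, let $f_0(v)=1$ if $v$ is an unsaturated sink, and $f_0(v)=0$ otherwise. Let $\sigma_0(v)$ be a hash of the color of $v$ and $f_0(v)$. For $i=1,\dots,r$, compute
$$f_i(v)=\sum_uf_{i-1}(u),\qquad \sigma_i(v)=\operatorname{hash}\big(\operatorname{color}(v),\{\!\{\sigma_{i-1}(u)\}\!\}_u\big),$$
where $u$ ranges over $v$ and its neighbors in $V_c\setminus Z$. Then $f_r(x)\le N^r$ counts the available walks from $x$. By induction, the *signature* $\sigma_i(v)$ determines the color of $v$, the number $f_i(v)$, and the multiset of pairs $(\sigma_{i-1}(u),f_{i-1}(u))$.

*Tokens.* Each unserved request at $x$ with $f_r(x)>0$ creates $\lambda^2$ tokens, which are offered to $x$ at step $r$. All tokens have distinct names and are ordered by name. Steps count down from $r$ to $0$.

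At each step a node keeps the $\theta$ smallest tokens offered to it, or all of them if there are fewer. If it is offered at least $\theta$ tokens in one step, it joins $Z$ at the end of the phase.

A node $v$ that keeps a token at step $i\ge1$ selects a signature $\sigma$ with probability
$$\sum_{u:\,\sigma_{i-1}(u)=\sigma}\frac{f_{i-1}(u)}{f_i(v)},$$
using a shared random number indexed by the token and $i$. It offers the token to all $u$ in this sum, by writing the token and $\sigma$ in its feature. Nodes with equal signatures make equal selections. So the random numbers of a token determine one sequence of signatures, and *all nodes offered a given token at a given step have the same color*.

At step $0$ a token can therefore be at only one sink. The sink accepts its kept tokens in increasing order until it has accepted $a$ tokens of that commodity over all phases. It is then saturated.

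Nodes remember which tokens they kept at which steps. Every keeper at step $i-1$ is equal or adjacent to a keeper at step $i$. Hence the keepers of an accepted token contain a walk between its two ends, and can relay messages step by step in either direction. Accepted tokens are acknowledged in this way. A request with an accepted token is served: it selects one such token as its channel and informs the sink.

*Properties 1–3.* A node keeps at most $\theta$ tokens in each of at most $\lambda^3$ steps, which gives property 1. There are at most $\lambda^5\rho$ pairs (token, step) in total. Each belongs to at most one class, and a class that meets $Z$ has at least $\theta$ of them. This gives property 2. A request has accepted tokens in only one phase, which gives property 3.

*Property 4.* Fix the state at the start of a phase, and an unserved request at $x$ with $f_r(x)>0$. A uniformly random available walk from $x$ moves from $v$ to $u$ with probability $f_{i-1}(u)/f_i(v)$. Its signatures thus have the same law as those of a token. Couple each token with such a walk, independently across tokens, so that the signatures agree.

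The fate of a token is unaffected by larger tokens. Condition on all smaller ones. Let $\Omega$ be the set of available walks from $x$ on which no node is offered $\theta$ smaller tokens at the corresponding step, and whose sink is not saturated by smaller tokens. If the token's walk lies in $\Omega$, then every node on it keeps the token, and the token is accepted. Moreover, $\Omega$ contains all walks from $x$ that remain available after the phase.

Expose the tokens in increasing order. Whenever $|\Omega|\ge f_r(x)/\lambda$, the next token of our request succeeds with conditional probability at least $1/\lambda$. So the probability that all its tokens fail while at least $f_r(x)/\lambda$ walks remain available is at most $(1-1/\lambda)^{\lambda^2}\le e^{-\lambda}$.

Thus w.h.p. each phase either serves the request or divides its number of available walks by $\lambda$. After the last phase an unserved request has no available walk. ∎

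### A.3 Splitting by one digit

**Lemma 3.** *Let $H$ be a colored graph as above, with $n'$ active pairs of terminals. Each active pair has a digit in $\{1,\dots,D\}$, known to both ends. Let $I$ be an $(r,\beta)$-robust set of active pairs, where $r\le\max(K,r^*)$ and $\beta\le N^{O(1)}$ is a positive integer.*

*In $O_\varepsilon(r^2)$ layers and width $(\beta+D)\Delta^{O(1)}$, an MPNN that knows neither $I$ nor $n'$ can build channels of length $O_\varepsilon(r)$ between active terminals with equal digits, such that:*

1. *Each node carries at most $\beta\Delta^{O(1)}$ channels.*
2. *Let $H'$ be the graph on the active terminals whose edges are the channels, with singleton classes. Some $I'\subseteq I$ with $\mathbb E|I\setminus I'|\le n'/\lambda^2$ is $(r^*,\Delta^{160})$-robust in $H'$.*

*Proof.* By Lemma 1, fix paths $\gamma_i$ for $i\in I$, of length at most $r$, such that each class meets at most $\lambda\beta$ of them. They are used only in the analysis.

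The procedure has $S=\lceil1/\eta\rceil$ *stages*. A size bound $m$ starts at $N$ and is divided by $\lambda$ after each stage. Each stage works on a family of *cells* in parallel. A cell has a name, a digit and a node set $V$. We write $Y$ for the set of active terminals in $V$ with that digit. The cell is *proper* if $|Y|\le m$. Nodes know their cells, but need not know which are proper.

We maintain two invariants.

- Each node lies in at most $\lambda$ cells of each digit. Hence $\sum_{\text{cells}}|Y|\le2\lambda n'$.
- Each pair in $I$ has been declared *settled* or *lost*, or has a *home*: a proper cell of its digit that contains $\gamma_i$.

Initially there is one cell per digit, containing all nodes. After the last stage $m\le1$, so no pair has a home, and every pair is settled or lost.

Steps 1–3 describe one stage. We write $Z$ for the union of all sets blocked during that stage. Put
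$$\kappa=\lceil2S/\eta\rceil,\qquad r_0=4\kappa r,\qquad r_j=2^{j+1}r_{j-1},\qquad R=\Delta^3,\qquad \theta_j=\beta R\,\Gamma^{j+1}.$$
For $j<J$ we have $r_j=O_\varepsilon(r)$ and $\theta_j\le\beta\Delta^4$.

Call $x\in Y$ *confined* if at most $m/\lambda$ terminals of $Y$ lie within distance $r_0$ of $x$ in $H[V\setminus Z]$.

**Step 1: spreading.** Let $j^*\le J$ be the least $j\ge0$ with $\Delta^{j+4}>m$. In rounds $j=0,\dots,j^*-1$, each cell builds a $Y\times Y$ matrix $P_j$ from channels. Define
$$W_0=\mathrm{Id},\qquad W_{j+1}=\tfrac12\big(W_jW_j^\top+W_jP_j\big).$$

In round $j$, write $W=W_j$, $g=\Delta^j$, $\mu=\mu_j$ and $\nu=\delta\mu$. Each terminal of $Y$ independently becomes a *landmark* with probability $\pi=\min(1,\Delta/g)$, and receives a uniform *type* in $\{1,\dots,R\}$. Each $y\in Y$ computes
$$u_c(y)=\pi^{-1}\sum_{z\text{ a landmark of type }c}W(z,y).$$
If $\sum_cu_c(y)>1/\nu$, then $y$ *abstains*. Otherwise it issues $\lceil Ru_c(y)\rceil$ requests of each type $c$, which is at most $2R/\nu$ requests in all.

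Each pair (cell, type) is a commodity with node set $V$ and sinks $Y$. Apply Lemma 2 to all these commodities together, with length $r_j$, $\theta=\theta_j$ and $a=\lambda^4$. In this call, the color of a node is its original color together with the list of this stage's earlier channels that it carries. Let $Z_j$ be the blocked set.

Give each new channel weight $\nu/(2R)$. Let $P_j(y,y')$ be the total weight of the cell's new channels from $y$ to $y'$. All row and column sums of $P_j$ are at most 1, and so the same holds for $W_{j+1}$.

The matrix $W_j$ is a convex combination of products of at most $2^j$ factors $P_i$ or $P_i^\top$, with $i<j$. Expanding the products writes $W_j(x,y)$ as the total weight of a family of walks along channels. The row and column bounds give the following.

> **(∗)** Summed over all starting points, the walks of $W_j$ that use a given channel have weight at most $2^j/R$. The walks of $W_jW_j^\top$ that visit a given terminal have weight at most $2^{j+1}+1$.

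A vector stored at the terminals can be multiplied by $W_j$ or $W_j^\top$ in $O_\varepsilon(1)$ exchanges along channels. This is how the $u_c$ are computed. The entries that arise are rationals with $O_\varepsilon(\log N)$ bits.

Round $j$ has at most $4\lambda Rn'/\nu$ requests. So $Z_j$ lies in at most
$$\frac{4\lambda^6Rn'}{\nu\,\theta_j}\tag{1}$$
of the refined classes. Each of these meets at most $\lambda\beta$ paths $\gamma_i$. Since $\Gamma\ge\lambda^{10}/\nu^3$, at most $\delta n'$ of the paths meet $Z_j$.

Call $x\in Y$ *$j$-spread* if
$$\sum_y\min\big(W_j(x,y),\Delta^{-j}\big)\ge\mu_j.$$
Every terminal is $0$-spread.

**Claim.** *In proper cells, every $j$-spread terminal is $(j+1)$-spread or confined, apart from an expected $O(\delta\lambda n')$ exceptions over all cells.*

*Proof of the claim.* Call $y$ *stuck* if one of its requests in round $j$ gets no channel. Since $m\ge g\Delta^4$, we have $\pi m/R\ge\Delta$. By Chernoff's bound, a proper cell has w.h.p. at most $2\pi m/R$ landmarks of each type. It then has at most $3m$ requests of each type, and so at most $3m/\lambda^2\le m/\lambda$ saturated sinks of each type. By property 4 of Lemma 2,
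$$y\text{ is stuck}\ \Longrightarrow\ \text{at most }m/\lambda\text{ terminals of }Y\text{ are within distance }r_j\text{ of }y\text{ in }H[V\setminus Z_j].\tag{2}$$

Let $M=\min(W,1/g)$ entrywise, and write $M(x,X)=\sum_{y\in X}M(x,y)$. Call $y$ *good* if it does not abstain and $\sum_zM(z,y)\ge\nu$. We exclude two kinds of terminals.

*First kind.* Since $\mathbb E\sum_cu_c(y)\le1$, each $y$ abstains with probability at most $\nu$. The columns of $M$ that are not good therefore have expected total mass at most $2\nu|Y|$. Exclude $x$ if its row has mass more than $\mu/2$ in these columns. This excludes at most $4\delta|Y|$ terminals of the cell in expectation.

*Second kind,* for $j\ge1$. Call an earlier channel of this stage *touched* if a node of $Z_j$ carries it. All nodes of a refined class carry the same earlier channels, at most $2\lambda^3\theta_{j-1}$ of them. By (1), at most $8\lambda^9Rn'/(\nu\Gamma)$ channels are touched. Exclude $x$ if the walks of $W$ from $x$ that use a touched channel have weight at least $\mu/8$. By (∗), the number excluded over all cells is at most
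$$\frac{2^{j+6}\lambda^9n'}{\mu\nu\Gamma}\le\delta n'.$$

Now let $x$ be $j$-spread and not excluded. Its row of $M$ has mass at least $\mu/2$ on good terminals. Put $Q=WW^\top$ and
$$A=\{z:Q(x,z)>1/(g\Delta)\},\qquad\text{so that }|A|\le g\Delta.$$

*Case 1: $\sum_{z\notin A}Q(x,z)\ge\mu\nu/8$.* Since $W_{j+1}\ge Q/2$ and $\mu\nu/16\ge\nu^3=\mu_{j+1}$, the terminal $x$ is $(j+1)$-spread.

*Case 2: the row of $x$ in $M$ has mass at least $\mu/8$ on stuck terminals.* Then some walk of $W$ from $x$ to a stuck terminal $y$ uses no touched channel. Either $y=x$, or the walk gives a path from $x$ to $y$ in $H[V\setminus Z_j]$ of length at most $2^jr_{j-1}\le r_j-r_0$. By (2), $x$ is confined.

*Case 3: neither holds.* Let $Y_x$ be the set of good $y$ with $\sum_{z\in A}M(z,y)\ge\nu/2$. Every other good $y$ has $\sum_{z\notin A}M(z,y)>\nu/2$, while
$$\sum_yM(x,y)\sum_{z\notin A}M(z,y)\le\sum_{z\notin A}Q(x,z)<\mu\nu/8.$$
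Hence $M(x,Y_x)\ge\mu/4$. The set $Y_x'$ of terminals in $Y_x$ that are not stuck has $M(x,Y'_x)\ge\mu/8$.

The set $A$ and the matrix $M$ are determined before the landmarks are drawn. So w.h.p. $A$ contains at most $2\Delta^2$ landmarks, and every $y$ with $\sum_{z\in A}M(z,y)\ge\nu/2$ satisfies
$$\pi^{-1}\sum_{z\in A\text{ a landmark}}M(z,y)\ge\nu/4.$$
For $\pi=1$ this last bound is trivial. For $\pi<1$ it is Chernoff's bound, since the terms are at most $1/\Delta$ and $\nu\Delta\ge\lambda$.

Let $P'$ be the part of $P_j$ formed by channels whose type is the type of some landmark in $A$. Each $y\in Y_x'$ has at least $R\nu/4$ such channels, so its row of $P'$ sums to at least $\nu^2/8$. Each column of $P'$ sums to at most
$$2\Delta^2\cdot\lambda^4\cdot\frac{\nu}{2R}\le\frac1\Delta.$$
Row $x$ of $MP'$ therefore has entries at most $1/(g\Delta)$ and sum at least $\mu\nu^2/64$. Since $W_{j+1}\ge MP'/2$ and $\mu\nu^2/128\ge\nu^3$, the terminal $x$ is $(j+1)$-spread. This proves the claim.

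By induction on $j$, every terminal of a proper cell that is never an exception is confined or $j^*$-spread.

**Step 2: settling pairs with a spread source.** Now write $W=W_{j^*}$, $Q=WW^\top$ and $\alpha=\Delta^{-5}$. Define subsets of $Y$ by
$$B_x=\{z:W(x,z)\ge\alpha/m\},\qquad A_z=\{x:z\in B_x\},\qquad E_x=\{x':Q(x,x')\ge\alpha^6/m\}.$$
If $|B_x\cap B_{x'}|\ge\alpha^4m$, then $x'\in E_x$. Call $z$ a *witness* for $x$ if
$$z\in B_x,\qquad |A_z|\ge\alpha^2m,\qquad |A_z\cap E_x|\ge0.9|A_z|.$$

Consider a proper cell. At most $\alpha^2m|Y|$ pairs $(x,z)$ have $z\in B_x$ and $|A_z|<\alpha^2m$. So at most $2\alpha|Y|$ terminals $x$ occur in more than $\alpha m/2$ of these pairs. Add these terminals to the exceptions.

Let $x$ be any other $j^*$-spread terminal. Its entries outside $B_x$ sum to at most $\alpha\le\mu_J/2$, and $\Delta^{-j^*}<\Delta^4/m$. Hence $|B_x|\ge\mu_Jm/(2\Delta^4)\ge\alpha m$. Also,
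$$\sum_{z\in B_x}|A_z\setminus E_x|=\sum_{x'\notin E_x}|B_x\cap B_{x'}|\le\alpha^4m^2.$$
So at most $10\alpha^2m$ elements of $B_x$ satisfy the second witness condition but fail the third. Thus $x$ has at least $\alpha m/4$ witnesses.

The terminals test these conditions by sampling. Each terminal of $Y$ independently becomes a *pivot* with probability $\pi'=\min(1,\alpha^{-5}/m)$, and receives a uniform type in $\{1,\dots,\alpha^{-11}\}$. In a proper cell, the probability that some two pivots share a type is at most $\alpha$. If this happens, all terminals of the cell are exceptions.

For $X\subseteq Y$, let $\|X\|$ be the number of pivots in $X$ divided by $\pi'$. By Chernoff's bound, in a proper cell w.h.p.
$$\big|\,\|X\|-|X|\,\big|\le\alpha^2m/100\tag{3}$$
for every set $A_z$, every set $A_z\cap E_x$, and the witness set of every $x$. Define the *core* of a pivot $z$ by
$$X_z=\big\{x\in A_z:\ \|A_z\|\ge\alpha^2m/2\ \text{ and }\ \|A_z\cap E_x\|\ge\tfrac34\|A_z\|\big\}.$$

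By (3), each $j^*$-spread terminal that is not an exception has a pivot among its witnesses, and lies in the core of that pivot. Conversely, by (3), $x\in X_z$ implies $|A_z|\ge0.49\alpha^2m$ and $|A_z\cap E_x|\ge0.7|A_z|$. Therefore
$$x,x'\in X_z\ \Longrightarrow\ |E_x\cap E_{x'}|\ge0.4|A_z|\ge\alpha^2m/6.\tag{4}$$

Cores are computed as follows. Multiply the indicator vector of each type by $W$ and by $Q$. When the types are distinct, this tells each $x$, for every pivot $z$, whether $x\in A_z$ and whether $z\in E_x$. Each pivot $z'\in A_z$ then announces the pair of types of $(z,z')$. The announcements are flooded for $2^{J+1}$ hops along the cell's channels, as a table of $\alpha^{-22}$ bits. They reach all of $A_z$, since each member of $A_z$ is within $2^J$ channels of $z$. In cells that are improper or have repeated types, the same computation yields some sets, about which we claim nothing.

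Apply Lemma 2 once more, with the original colors, length $r$, $a=\alpha^{-12}$ and $\theta=\beta\alpha^{-12}$. Each pair (cell, type) is a commodity with node set $V$, whose sinks are the corresponding core. Every terminal of $Y$ issues one request of each type.

There are at most $2\lambda n'\alpha^{-11}$ requests. So the blocked set meets at most $2\lambda^7\alpha n'\le\delta n'$ paths $\gamma_i$, and there are at most $2\lambda^3\alpha n'\le\delta n'$ saturated sinks in total.

Consider a pair $i$ that has a home. Declare it *lost* if $\gamma_i$ meets $Z$, if $s_i$ is an exception in its home, or if $s_i$ is saturated in this last call.

If the pair is not lost and $s_i$ is $j^*$-spread, then $s_i$ lies in a core $X_z$. The path $\gamma_i$ leads from $t_i$ to this unsaturated sink inside $V\setminus Z$. By property 4 of Lemma 2, $t_i$ has a channel to some $x_i\in X_z$. Declare the pair *settled*.

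Every remaining pair has a confined source, and $\gamma_i\subseteq V\setminus Z$.

**Step 3: new cells.** For each cell and each $k\in\{1,\dots,\kappa\}$, run $\lceil N^{1/\kappa}\log^2N\rceil$ independent trials in parallel. A trial orders $Y$ at random. Each node of $V\setminus Z$ selects the first terminal of $Y$ within distance $(2k-1)r$ of it in $H[V\setminus Z]$, if there is one. This is done by flooding the minimum. The nodes that select the same terminal form a new cell with the same digit. Its name records the old cell, $k$, the trial and the terminal.

Over all stages, the number of cells of one digit that contain a given node grows to at most
$$\big(\kappa\lceil N^{1/\kappa}\log^2N\rceil\big)^S\le\lambda.$$
This is the first invariant.

For the second, take a remaining pair $i$. Let $b_k$ count the terminals of $Y$ within distance $2kr$ of $s_i$ in $H[V\setminus Z]$. Since $b_0=1$ and $b_\kappa\le N$, some $k$ has $b_k\le N^{1/\kappa}b_{k-1}$. W.h.p., in some trial for this $k$, the first of these $b_k$ terminals is within distance $2(k-1)r$ of $s_i$. Every node of $\gamma_i$ then selects it. The resulting cell lies within distance $4kr\le r_0$ of $s_i$. As $s_i$ is confined, this cell has at most $m/\lambda$ terminals, and it is a home for the next stage.

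**Step 4: the settled pairs are robust.** Let $I'$ be the set of pairs settled in any stage. The expected number of lost pairs is $O_\varepsilon(\delta\lambda n')$. This is at most $n'/\lambda^2$, even if we put $I'=\emptyset$ whenever a high-probability event fails.

For $i\in I'$, define a random walk in $H'$, using the cell in which $i$ was settled. Choose $y$ uniformly from $E_{s_i}\cap E_{x_i}$. Choose a walk of $Q$ from $s_i$ to $y$ and one from $x_i$ to $y$, each with probability proportional to its weight. Join them at $y$, and append the channel between $x_i$ and $t_i$. The result has at most $r^*$ edges.

By (4) and the definition of $E_x$, a walk of $Q$ of weight $\omega$ is used as a given half with probability at most
$$\frac6{\alpha^2m}\cdot\frac{\omega}{\alpha^6/m}=6\alpha^{-8}\omega.$$
In one cell, a terminal is $s_i$ for at most one pair, and is $x_i$ for at most $\alpha^{-11}\cdot\alpha^{-12}$ pairs. It belongs to at most $\lambda S$ sets $Y$ over all stages. By (∗), the expected number of pairs whose walk visits a given terminal is at most
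$$1+\lambda S\,(2^{J+1}+1)\cdot6\alpha^{-8}(1+\alpha^{-23})\le\alpha^{-32}=\Delta^{160}.$$
If a set $U$ of terminals $r^*$-separates a pair, the walk of that pair meets $U$ with probability one. So $U$ separates at most $\Delta^{160}|U|$ pairs of $I'$.

**Resources.** There are $O_\varepsilon(1)$ calls to Lemma 2. Each has length $O_\varepsilon(r)$, $\tau\le D\Delta^{O(1)}$ and $\theta\le\beta\Delta^{O(1)}$. There are $O_\varepsilon(1)$ further exchanges, each sending $\Delta^{O(1)}$ bits per channel. Step 3 takes $O_\varepsilon(r)$ layers and width $D\lambda^{O(1)}$. The stated bounds follow. ∎

### A.4 Proof of Theorem 2

In the first $K$ layers, each node computes its $K$-class by color refinement, hashing after each round. Initially all pairs are active. Any set of active pairs is $(K,\beta)$-robust in $G$. Inactive terminals take part as ordinary nodes.

A *run* proceeds as follows. Write each identifier with $p$ digits in base $D$. Let $H_0=G$, and let $I_0$ be the set of all $n'$ active pairs. For $k=1,\dots,p$, apply Lemma 3 to $H_{k-1}$ and $I_{k-1}$ with the $k$-th digit, obtaining $H_k$ and $I_k$. The first application has parameters $(K,\beta)$. The later ones have parameters $(r^*,\Delta^{160})$ and use terminal names as colors.

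A channel stays within a connected component of the graph in which it is built. So, by induction, adjacent terminals of $H_k$ agree in their first $k$ digits. In $H_p$, distinct adjacent terminals therefore form a pair. Robustness with $U=\emptyset$ shows that each pair of $I_p$ is connected in $H_p$, and hence adjacent.

Every pair that is adjacent in $H_p$ transfers its label and becomes inactive. The expected number of pairs that stay active is at most $pn'/\lambda^2\le n'/\lambda$.

Perform $\lceil3/\eta\rceil$ runs. The expected number of active pairs at the end is at most $N^{-2}$. By Markov's inequality, and including the negligible failure events, all pairs are served with probability at least $1-1/N$. Labels never influence the channels, so on this event the network is correct for every labeling.

It remains to execute the layers of $H_1,\dots,H_p$ on $G$. One layer on $H_{k+1}$ is simulated on $H_k$ by sending each terminal's name and feature along all its channels. This takes $O_\varepsilon(K)$ layers for $k=0$, and $O_\varepsilon(1)$ layers for $k\ge1$. Building $H_1$ takes $O_\varepsilon(K^2)$ layers, and the rest of a run takes $O_\varepsilon(K)$. The total depth is $O_\varepsilon(K^2)$.

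Let $w_k$ be the width used on $H_k$, including the simulation of all later graphs. Then $w_p=O(\log N+\log L)$, and Lemma 3 gives
$$w_k\le\Delta^{O(1)}(D+w_{k+1})\quad(1\le k<p),\qquad w_0\le\beta\,\Delta^{O(1)}(D+w_1).$$
Hence
$$w_0\le\beta\,D\,\Delta^{O(p)}\log L=\beta\,N^{O(1/p)}\log L,$$
with an absolute constant in the exponent. Taking $p$ to be a sufficiently large multiple of $1/\varepsilon$ completes the proof. ∎
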